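\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\ou}{\bar u}
\newcommand{\oy}{\bar y}
\newcommand{\op}{\bar\varphi}
\newcommand{\oO}{\bar\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}

\title{\bf A Sharp Threshold for Generic Stability of Semilinear Elliptic Tracking Problems without Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

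\noindent{\bf Abstract.} We consider tracking problems for the equation $-\Delta y+f(x,y)=u$ with monotone $f$, constant control bounds and no control cost, on a smooth bounded domain of dimension $N\in\{2,3\}$. We determine for which $p\in[2,\infty)$ a typical target in $L^p$ gives a stable problem. If $p>N$, then on an open and dense set of targets the global solution is unique, and its state is a locally Lipschitz function of the data in $L^2$. If $p\le N$, in particular for $p=2$, this fails whenever $f$ is nonlinear along the admissible states: the targets with several global solutions are then dense in a nonempty open set. Both results rest on a second-order characterization of stability for targets in $L^q$, $q>N$. We also show by an example that the second-order condition of Casas need not pass to KKT points of perturbed problems.

\section{Introduction}

This paper asks whether control problems of bang-bang type are stable for typical data. Given a target $d\in L^2(\Omega)$, we consider the problem
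\begin{equation}\tag{$P_d$}
\begin{cases}
 \text{Minimize}\quad J_d(u)=\dfrac12\displaystyle\int_\Omega\big(y_u(x)-d(x)\big)^2dx\\
 \text{subject to}\quad u\in\Uad:=\{u\in L^\infty(\Omega)\mid\alpha\le u\le\beta\ \text{a.e.}\},
\end{cases}
\end{equation}
where $\Omega\subset\R^N$ is a smooth bounded domain, $N\in\{2,3\}$, and $y_u$ solves the monotone equation
\begin{equation}\label{State}
 -\Delta y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma.
\end{equation}
A \emph{solution} always means a global minimizer. We use the perturbations of Qui and Wachsmuth \cite{QW}:
\begin{equation}\label{Pert}
 \text{Minimize}\quad J_d(u+e_y)+(e_J,y_{u+e_y})_{L^2(\Omega)}\quad\text{subject to}\quad u\in\Uad .
\end{equation}
Up to an additive constant, $e_J$ replaces $d$ by $d-e_J$. For $2\le p<\infty$, we call $d\in L^p(\Omega)$ \emph{stable in $L^p$} if \eqref{Pert} has exactly one solution $u_e$ for each $e=(e_J,e_y)$ near zero in $L^p(\Omega)\times L^2(\Omega)$, and if there is $\ell>0$ with
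\begin{equation}\label{Lip}
 \|y_{u_e+e_y}-y_{u_{e'}+e'_y}\|_{L^2(\Omega)}\le\ell\big(\|e_J-e_J'\|_{L^2(\Omega)}+\|e_y-e_y'\|_{L^2(\Omega)}\big)
\end{equation}
for any two such $e,e'$. Under the assumptions \textbf{(A1)}, \textbf{(A2)} of Section~2 we prove the following dichotomy.
\begin{itemize}
\item If $p>N$, the stable targets form an open and dense subset of $L^p(\Omega)$, see Theorem~\ref{ThmGood}.
\item If $p\le N$ and $\partial^2f/\partial y^2$ does not vanish identically along the admissible states, then the targets with at least two solutions are dense in a nonempty open subset of $L^p(\Omega)$, see Theorem~\ref{ThmBad}. A Baire generic target in this open set has a unique solution that is not H\"older stable with any exponent, see Corollary~\ref{CorBad}.
\end{itemize}
For instance, if $f=y^3$ or $f=e^y$, then for all bounds $\alpha<\beta$ there is a ball in $L^2(\Omega)$ that contains no stable target.

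The threshold comes from the switching surface of the control. Moving this surface has a cost, which appears as a positive surface integral in the second-order conditions of \cite{CWW,CW}. If $p>N$, adjoint states vary continuously in $C^1$ and this cost persists under perturbations. If $p\le N$, an arbitrarily small change of the target can flatten the adjoint state near any finite set of switching points, and the cost is lost. Theorem~\ref{ThmChar} makes this precise. For targets in $L^q(\Omega)$ with $q>N$, $q\ge p$, it characterizes stability in $L^p$ with no assumption on the zero set of the adjoint state.

In \cite[Theorem~4.5]{QW}, perturbed KKT points are shown to satisfy a H\"older estimate in $L^1(\Omega)$, under the second-order condition of Casas \cite{Cas} and a measure condition on the adjoint state. The hypotheses were weakened in \cite{DJV,CDJ}, and estimates of this kind are characterized by growth conditions in \cite{DL}. Such estimates compare a perturbed solution with the reference one and do not give uniqueness for the perturbed problem. Whether the second-order condition passes to perturbed KKT points is left open in \cite[Subsection~4.3]{QW}. Proposition~\ref{PropEx} shows that in general it does not. A stronger, quantitative condition that does persist was given by Fuica and Jork \cite{FJ}, and differentiability of the bang-bang optimality system is studied in \cite{WW}. With a quadratic control cost, Lipschitz stability is characterized in \cite{MT,MN,QW2}. From these works we take the idea of testing second-order conditions at nearby KKT points.

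Pighin \cite{Pig} and Christof and Hafemeyer \cite{CH} proved that nonlinear tracking problems with control cost have several solutions for some data. As noted in \cite{CH}, this does not say how often it happens. By a classical argument of Stechkin \cite{Ste}, the exceptional targets form a meager set; see \cite{DW} for a related result on bang-bang problems. Stability requires more, namely that a target lie outside the closure of this set. Zamfirescu \cite{Zam} showed that the points with several nearest points are dense for a typical compact subset of Euclidean space. Theorem~\ref{ThmBad} finds this behavior, locally, for the reachable set of \eqref{State}.

\section{Preliminaries}

The following assumptions hold throughout.

\textbf{(A1)} $\Omega\subset\R^N$, $N\in\{2,3\}$, is a bounded domain with boundary $\Gamma$ of class $C^3$, and $\alpha<\beta$ are real numbers.

\textbf{(A2)} $f\in C^2(\oO\times\R)$ and $\partial f/\partial y\ge0$.

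We write $f'(y)$, $f''(y)$ for the derivatives in $y$ and suppress $x$. The norm of $L^p=L^p(\Omega)$ is $\|\cdot\|_p$, while $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. We put $X=H^2(\Omega)\cap H^1_0(\Omega)$. Since $X$ embeds compactly in $C(\oO)$, weak$^*$ convergent sequences of measures converge strongly in $X^*$.

We recall some standard facts from \cite{GT,Tro}. For $0\le b\in L^\infty$ and $2\le q<\infty$, the operator $-\Delta+b$ is an isomorphism from $W^{2,q}\cap H^1_0$ onto $L^q$. The maximum principle gives $|(-\Delta+b)^{-1}v|\le(-\Delta)^{-1}|v|$, so that
\begin{equation}\label{Green}
 \|(-\Delta+b)^{-1}v\|_\infty\le C\|v\|,\qquad\|(-\Delta+b)^{-1}v\|_{5/2}\le C\|v\|_1,
\end{equation}
with $C$ independent of $b$. The map $u\mapsto y_u$ from $L^2$ to $X$ is injective and of class $C^2$, and it turns weak convergence into uniform convergence. The states of admissible controls form a compact subset of $C^1(\oO)$. In particular, $(P_d)$ and \eqref{Pert} have solutions.

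For data $(d,e_y)$, the adjoint state $\varphi\in X$ of a control $u$ is defined by
$$-\Delta\varphi+f'(y)\varphi=y-d,\qquad y=y_{u+e_y}.$$
We say that $u\in\Uad$ is \emph{compatible} with a function $\varphi$ if $u=\alpha$ a.e.\ on $\{\varphi>0\}$ and $u=\beta$ a.e.\ on $\{\varphi<0\}$. A \emph{KKT point} is a control compatible with its adjoint state. Every solution is a KKT point. If $e_y=0$, a given $\varphi\in X$ is the adjoint state of $u$ exactly for the target
$$D(u,\varphi):=y_u+\Delta\varphi-f'(y_u)\varphi .$$

\begin{Lemma}\label{LemId}
{\rm(a)} Let $u,w\in\Uad$, $\varphi\in X$, $d=D(u,\varphi)$ and $\zeta=y_w-y_u$. Then
\begin{equation}\label{Taylor}
 J_d(w)-J_d(u)=\int_\Omega\varphi(w-u)\,dx+\frac12\|\zeta\|^2-\int_\Omega\varphi\,\zeta^2\int_0^1(1-s)f''(y_u+s\zeta)\,ds\,dx.
\end{equation}
{\rm(b)} Let $u_i$, $i=0,1$, be KKT points for data $(d_i,e_{y,i})$, with states $y_i$ and adjoint states $\varphi_i$. Put $\zeta=y_1-y_0$, $y_s=y_0+s\zeta$, $\varphi_s=\varphi_0+s(\varphi_1-\varphi_0)$ and $h=1-\int_0^1\varphi_sf''(y_s)\,ds$. Then $\|\varphi_1-\varphi_0\|\le C(\|h\zeta\|+\|d_1-d_0\|)$ and
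\begin{equation}\label{TwoPt}
 \int_\Omega h\zeta^2dx+\int_\Omega(|\varphi_0|+|\varphi_1|)|u_1-u_0|\,dx=(d_1-d_0,\zeta)+(e_{y,1}-e_{y,0},\varphi_1-\varphi_0).
\end{equation}
\end{Lemma}
\begin{proof}
(a) We have $J_d(w)-J_d(u)=\frac12\|\zeta\|^2+(\varphi,-\Delta\zeta+f'(y_u)\zeta)$. Insert the state equations and apply Taylor's formula to $f$.

(b) With $b=\int_0^1f'(y_s)\,ds\ge0$, subtraction of the equations gives
\begin{equation}\label{Diff}
 (-\Delta+b)\zeta=u_1-u_0+e_{y,1}-e_{y,0},\qquad(-\Delta+b)(\varphi_1-\varphi_0)=h\zeta-(d_1-d_0).
\end{equation}
The estimate follows from \eqref{Green}. For \eqref{TwoPt}, test the second equation with $\zeta$ and use the first. Compatibility gives $(\varphi_1-\varphi_0)(u_1-u_0)=-(|\varphi_0|+|\varphi_1|)|u_1-u_0|$.
\end{proof}

Part (b) of the next lemma is a familiar property of nearest points, see \cite{Ste,CH}.

\begin{Lemma}\label{LemRay}
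{\rm(a)} Let $d_n\rightharpoonup d$ and $e_{y,n}\to0$ in $L^2$, and let $u_n$ minimize $J_{d_n}(\cdot+e_{y,n})$ on $\Uad$. Along a subsequence, the states converge uniformly to the state of a solution of $(P_d)$. If $d_n\to d$ in $L^p$, the adjoint states converge in $W^{2,p}$ along this subsequence.

{\rm(b)} Let $u$ solve $(P_d)$ with adjoint state $\varphi$, let $0<t<1$, and put $d_t=D(u,t\varphi)=y_u+t(d-y_u)$. Then
$$J_{d_t}(w)-J_{d_t}(u)\ge\tfrac{1-t}2\|y_w-y_u\|^2\qquad\forall w\in\Uad.$$
In particular, $u$ is the only solution for $d_t$.
\end{Lemma}
\begin{proof}
For (a), extract a weak limit of $u_n$, drop the constant $\frac12\|d_n\|^2$ from the cost, and pass to the limit in the inequality expressing optimality and in the adjoint equation. For (b), formula \eqref{Taylor} shows that the left side equals $t(J_d(w)-J_d(u))+\frac{1-t}2\|y_w-y_u\|^2$.
\end{proof}

\section{Second-order conditions for stability}

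In this section we fix $N<q<\infty$, $2\le p\le q$, a target $d\in L^q$, and a solution $\ou$ of $(P_d)$. Its state is $\oy$ and its adjoint state is $\op\in W^{2,q}\subset C^1(\oO)$. Put $\mA=-\Delta+f'(\oy)$. For $v\in X^*$ define $z_v\in L^2$ by
$$(z_v,\mA\psi)=\langle v,\psi\rangle\qquad\forall\psi\in X.$$
The map $v\mapsto z_v$ is an isomorphism from $X^*$ onto $L^2$, and $J_d''(\ou)v^2$ extends to $X^*$ as
$$Q(v)=\int_\Omega Hz_v^2\,dx,\qquad H=1-\op f''(\oy).$$
The first equation in \eqref{Diff} holds for arbitrary controls. It shows that
\begin{equation}\label{Lin}
 \|y_1-y_0-z_{u_1-u_0}\|\le o(1)\|y_1-y_0\|+C\|e_{y,1}-e_{y,0}\|\quad\text{as }y_0,y_1\to\oy\text{ uniformly}.
\end{equation}

A \emph{critical zero} of a function is a point of $\oO$ where it vanishes together with its gradient. Let $Z\subset\oO$ be the zero set of $\op$, let $S$ be the set of its critical zeros, and put
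$$\Sigma=(Z\cap\Omega)\setminus S,\qquad\omega=|\nabla\op|/(\beta-\alpha).$$
The set $\Sigma$ is a $C^1$ hypersurface, whose surface measure we call $\sigma$. Near each point of $\Gamma\setminus S$ we have $|\op|\ge c\dist(\cdot,\Gamma)$. Hence $\Sigma\cap K$ is compact for every compact $K\subset\oO\setminus S$.

We use two spaces of directions. The first is
$$V=\{v\in X^*\mid\langle v,\eta\op\rangle=0\ \ \forall\eta\in C^\infty(\oO)\}.$$
It contains the Dirac measures $\delta_x$, $x\in Z$. The second space $W$ consists of all $v\in X^*$ for which there is $g_v\in L^2(\Sigma,\omega\sigma)$, necessarily unique, such that
$$\langle v,\psi\rangle=\int_\Sigma g_v\psi\,d\sigma\quad\text{for all }\psi\in X\text{ that vanish near }S.$$
Our second-order condition reads as follows.

\textbf{(SC$_p$)} There is $\delta\in(0,1)$ such that
\begin{align*}
 Q(v)&\ge\delta\|z_v\|^2\quad\forall v\in V&&\text{if }p\le N,\\
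 Q(v)+\int_\Sigma\omega g_v^2\,d\sigma&\ge\delta\|z_v\|^2\quad\forall v\in W&&\text{if }p>N.
\end{align*}

\begin{Theorem}\label{ThmChar}
Let $N<q<\infty$, $2\le p\le q$ and $d\in L^q$, and let $\ou$ solve $(P_d)$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $d$ is stable in $L^p$.
\item[\rm(ii)] Every target $d'\in L^q$ with $\|d'-d\|_p$ small enough has exactly one solution.
\item[\rm(iii)] $\ou$ is the only solution of $(P_d)$, and {\rm\textbf{(SC$_p$)}} holds.
\end{itemize}
\end{Theorem}

Four lemmas prepare the proof. The first is a version of the computation that leads to the surface integral in \cite{CWW,CW}.

\begin{Lemma}\label{LemLayer}
{\rm(a)} Let $\varphi_n,\varphi_n'$ vanish on $\Gamma$ and converge to $\op$ in $C^1(\oO)$. Let $u_n,u_n'$ be compatible with them, and let $t_n>0$. If $\psi\in C(\oO)$ vanishes near $S$, then
$$\limsup_{n\to\infty}\int_\Omega\big(2t_n|\psi|-|\varphi_n|-|\varphi_n'|\big)\frac{|u_n-u_n'|}{t_n^2}\,dx\le\int_\Sigma\frac{\psi^2}{\omega}\,d\sigma.$$
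{\rm(b)} Let $\psi\in C^1_c(\Omega\setminus S)$ and $g=\psi/\omega$ on $\Sigma$. There are $w_\tau\in\Uad$ such that, as $\tau\downarrow0$,
$$\frac{w_\tau-\ou}\tau\to g\sigma\ \text{ in }X^*,\qquad\frac2{\tau^2}\int_\Omega|\op||w_\tau-\ou|\,dx\to\int_\Sigma\omega g^2d\sigma.$$
\end{Lemma}
\begin{proof}
Let $K=\supp\psi$. Cover $\Sigma\cap K$ by finitely many small cylinders in $\Omega$. In rotated coordinates $(x',x_N)$, we arrange that $\partial_N\op\ge c>0$ on each cylinder, with $\op<0$ on its bottom and $\op>0$ on its top. There $\Sigma$ is a graph $x_N=\gamma(x')$, and
$$(\beta-\alpha)\,dx'/\partial_N\op=d\sigma/\omega.$$
Take a subordinate partition of unity near $\Sigma\cap K$. On the rest of $K$ we have $|\op|\ge c\dist(\cdot,\Gamma)$, so every $C^1$-close function vanishing on $\Gamma$ has the sign of $\op$ there. In (a) the integrand is nonpositive outside $K$. It therefore suffices to compute on the vertical lines of one cylinder.

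(a) On each line, $\varphi_n$ and $\varphi_n'$ have one zero each, and these zeros tend to $\gamma(x')$ uniformly. Let $l_n(x')$ be their distance. Between the zeros,
$$|u_n-u_n'|=\beta-\alpha,\qquad|\varphi_n|+|\varphi_n'|=(\partial_N\op+o(1))\,l_n,$$
and elsewhere $u_n=u_n'$. By Young's inequality, the integrand on this segment of length $l_n$ is at most $(\beta-\alpha)\psi^2/\big((\partial_N\op+o(1))l_n\big)$. Integration gives the claim.

(b) Let $w_\tau$ be compatible with $\op-\tau\psi$ and equal to $\ou$ outside $K$. The zero of $\op-\tau\psi$ on a line is $\gamma+\tau\psi/\partial_N\op+o(\tau)$, uniformly in $x'$. Hence the integrals of $w_\tau-\ou$ and of $2|\op||w_\tau-\ou|$ over the line are
$$\tau(\beta-\alpha)\psi/\partial_N\op+o(\tau)\quad\text{and}\quad\tau^2(\beta-\alpha)\psi^2/\partial_N\op+o(\tau^2).$$
This gives the second limit. It also gives the first in the weak$^*$ sense of measures, and thus in $X^*$.
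\end{proof}

For a relatively open, possibly empty set $O\subset\oO$, let $X_O^*$ be the annihilator of $\{\psi\in X\mid\psi=0\text{ on }O\}$. By the Hahn--Banach theorem, the bounded functions vanishing outside $O$ are dense in $X_O^*$.

\begin{Lemma}\label{LemNec}
Let $\eta\in C^\infty(\oO)$ vanish on $O$, with $0\le\eta\le1$, and let $\phi=t\eta\op$, $t>0$. Put $\hat u=(\alpha+\beta)/2$ on $O$ and $\hat u=\ou$ elsewhere. Suppose that for small $s>0$ the control $u_s=(1-s)\ou+s\hat u$ is a solution for the target $D(u_s,\phi)$. Then
$$\int_\Omega\big(1-\phi f''(\oy)\big)z_v^2\,dx+t\int_\Sigma\omega g^2d\sigma\ge0$$
whenever $g\in L^2(\Sigma)$ has compact support in $\Sigma$ and $v-g\sigma\in X_O^*$.
\end{Lemma}
\begin{proof}
By density we may assume that $g$ is as in Lemma~\ref{LemLayer}(b) and that $v_0=v-g\sigma$ is a bounded function vanishing outside $O$. For small $s$, the control $\tilde u_s=(1-s)w_{s^2}+s(\hat u+sv_0)$ is admissible, and
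$$s^{-2}(\tilde u_s-u_s)=(1-s)s^{-2}(w_{s^2}-\ou)+v_0\to v\quad\text{in }X^*.$$
By \eqref{Lin}, $s^{-2}(y_{\tilde u_s}-y_{u_s})\to z_v$ in $L^2$. Since $\phi v_0=0$, we have $\int_\Omega\phi(\tilde u_s-u_s)\,dx\le t\int_\Omega|\op||w_{s^2}-\ou|\,dx$. Now apply \eqref{Taylor} to $u_s$ and $\tilde u_s$, multiply by $2s^{-4}$, and let $s\to0$.
\end{proof}

\begin{Lemma}\label{LemFlat}
For each $\eps>0$ there is a relatively open set $O_0\supset S$ with the following property. Let $F=\emptyset$ if $p>N$, and let $F$ be any finite subset of $\Sigma$ if $p\le N$. Then some $\eta\in C^\infty(\oO)$ with $0\le\eta\le1$ vanishes on $O_0$ and near $F$, and satisfies $\|(1-\eta)\op\|_{W^{2,p}}<\eps$.
\end{Lemma}
\begin{proof}
Extend $\op$ to $W^{2,q}(\R^N)$ and put $\rho=\dist(\cdot,S)$. Fix $N<s<q$, and let $m^s$ be the Hardy--Littlewood maximal function of $|D^2\op|^s$, so that $m\in L^q(\R^N)$. Morrey's inequality on the ball of radius $\rho(x)$ about $x$ gives
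$$|\nabla\op(x)|\le C\rho(x)m(x),\qquad|\op(x)|\le C\rho(x)^2m(x).$$
Take smooth cutoffs $\chi_r$ equal to $1$ on $\{\rho\le r\}$ and to $0$ on $\{\rho\ge3r\}$, with $|D^j\chi_r|\le Cr^{-j}$. As $D^2\op=0$ a.e.\ on $S$, we get
$$\|\chi_r\op\|_{W^{2,q}}\le C\|m\|_{L^q(\{0<\rho<3r\})}\to0.$$
Thus $\eta_0=1-\chi_r$ and $O_0=\{\rho<r\}\cap\oO$ settle the case $F=\emptyset$. If $S=\emptyset$, take $\eta_0=1$ and $O_0=\emptyset$.

Now let $p\le N$, $x_0\in F$ and $\phi=\eta_0\op$. Choose a smooth $\theta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $\tau>0$ put $\chi(x)=\theta(\log|x-x_0|/\log\tau)$. Since $\nabla\phi$ is bounded and $\phi(x_0)=0$,
$$|D^2(\chi\phi)|\le|D^2\phi|\,1_{\{|x-x_0|<\tau\}}+\frac{C}{|\log\tau|\,|x-x_0|}\,1_{\{\tau^2<|x-x_0|<\tau\}}.$$
The $N$-th power of the last term has integral $C|\log\tau|^{1-N}$. Hence $\chi\phi\to0$ in $W^{2,N}$ as $\tau\to0$. Replace $\eta_0$ by $(1-\chi)\eta_0$, and repeat this at the other points of $F$.
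\end{proof}

\begin{Lemma}\label{LemDiv}
If $\psi\in X$ vanishes on $\Sigma$ and near $S$, then $\langle v,\psi\rangle=0$ for all $v\in V$.
\end{Lemma}
\begin{proof}
The space $H^2(\Omega)$ is a Banach algebra in which $C^\infty(\oO)$ is dense. So it suffices to approximate $\psi$ by products $\eta\op$ with $\eta\in H^2(\Omega)$. By a partition of unity we may assume that $\psi$ is supported near a point $x_0\in\oO\setminus S$. If $\op(x_0)\ne0$, take $\eta=\psi/\op$.

Otherwise we may assume $\partial_N\op(x_0)\ne0$. With $\op$ extended as above, $\xi=(x',\op(x))$ is a local $C^1$ diffeomorphism that belongs to $W^{2,q}$ together with its inverse. It preserves $H^2$, because $H^1\subset L^{2q/(q-2)}$. If $x_0\in\Gamma$, then $\Omega$ becomes a half-space locally, and we extend $\psi$ by odd reflection. In both cases we obtain a compactly supported function in $H^2(\R^N)$ that vanishes on $\{\xi_N=0\}$.

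Its odd part in $\xi_N$ is a limit of smooth odd functions. Its even part has zero trace and zero normal derivative on the hyperplane, so it is a limit of smooth functions vanishing near the hyperplane. After multiplication by a fixed cutoff, all these approximations have the form $\xi_N\tilde\eta(\xi)$ with $\tilde\eta$ smooth and supported in the chart. Returning to the variable $x$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmChar}]
Clearly (i) implies (ii). Steps 1 and 2 show that (iii) implies (i), and Steps 3 and 4 that (ii) implies (iii).

\emph{Step 1.} Assume \textbf{(SC$_p$)}. We claim that
\begin{equation}\label{Mono}
 Q(u-u')+\int_\Omega(|\varphi|+|\varphi'|)|u-u'|\,dx\ge\frac\delta2\|z_{u-u'}\|^2
\end{equation}
whenever $\varphi,\varphi'\in X$ are close enough to $\op$ in $W^{2,p}$ and $u,u'$ are compatible with them. Suppose this fails along sequences with $\varphi_n,\varphi_n'\to\op$. Put
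$$t_n=\|z_{u_n-u_n'}\|>0,\qquad v_n=\frac{u_n-u_n'}{t_n},\qquad I_n=\frac1{t_n^2}\int_\Omega(|\varphi_n|+|\varphi_n'|)|u_n-u_n'|\,dx.$$
Then $\|z_{v_n}\|=1$ and $Q(v_n)+I_n<\delta/2$. We may assume that $v_n\rightharpoonup v$ in $X^*$ and $I_n\to I<\infty$.

Let $\chi\in C^\infty(\oO)$ vanish near $Z$. Then $\chi v_n=0$ for large $n$, and so
$$(\chi z_{v_n},\mA\psi)=(z_{v_n},2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi)\qquad\forall\psi\in X.$$
Since $X$ embeds compactly in $H^1$, it follows that $\chi z_{v_n}\to\chi z_v$ strongly in $L^2$. Near $Z$ we have $H>\delta$, so weak lower semicontinuity applies there. Together these facts give $Q(v)-\delta\|z_v\|^2\le\liminf Q(v_n)-\delta$, whence
\begin{equation}\label{Contra}
 Q(v)+I-\delta\|z_v\|^2\le-\delta/2.
\end{equation}

Let $p\le N$. By compatibility, $t_n^2I_n=\int_\Omega|\varphi_n-\varphi_n'||u_n-u_n'|\,dx\to0$. Hence $\|\varphi_nv_n\|_1\le t_nI_n=(t_n^2I_n)^{1/2}I_n^{1/2}\to0$. For $\eta\in C^\infty(\oO)$ we have $\eta\varphi_n\to\eta\op$ in $X$, so $\langle v,\eta\op\rangle=\lim\langle v_n,\eta\varphi_n\rangle=0$. Thus $v\in V$, and \eqref{Contra} contradicts \textbf{(SC$_p$)}.

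Let $p>N$. Lemma~\ref{LemLayer}(a) gives $2\langle v,\psi\rangle-I\le\int_\Sigma\psi^2\omega^{-1}d\sigma$ for all $\psi\in X$ vanishing near $S$. Scaling $\psi$, we get $\langle v,\psi\rangle^2\le I\int_\Sigma\psi^2\omega^{-1}d\sigma$. By the Riesz theorem, $v\in W$ and $\int_\Sigma\omega g_v^2\,d\sigma\le I$. Again \eqref{Contra} contradicts \textbf{(SC$_p$)}.

\emph{Step 2.} Assume (iii). Let $u_0,u_1$ solve \eqref{Pert} for small perturbations $e,e'$, and put $E=\|e_J-e_J'\|+\|e_y-e_y'\|$. By Lemma~\ref{LemRay}(a) and uniqueness of $\ou$, the states tend to $\oy$ uniformly and the adjoint states tend to $\op$ in $W^{2,p}$ as $e,e'\to0$. In the notation of Lemma~\ref{LemId}(b), $h\to H$ uniformly. Combining that lemma with \eqref{Lin} and \eqref{Mono}, we obtain
$$\tfrac\delta4\|\zeta\|^2\le CE(\|\zeta\|+E)$$
for small $e,e'$. This yields \eqref{Lip} and, for $e=e'$, uniqueness.

\emph{Step 3.} Let (ii) hold for $\|d'-d\|_p\le r$. We show that nearby KKT points are solutions. Consider KKT points $u_0,u_1$ for targets $d_0,d_1$ in this closed ball of $L^p$, with $e_y=0$. By \eqref{TwoPt} and \eqref{Green}, $(d_1-d_0,\zeta)\ge-\Lambda\|\zeta\|^2$ with a uniform constant $\Lambda$. For fixed $\mu>\Lambda$ it follows that
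\begin{equation}\label{Inj}
 d_0+\mu y_{u_0}=d_1+\mu y_{u_1}\quad\Longrightarrow\quad u_0=u_1\ \text{ and }\ d_0=d_1.
\end{equation}
Let $U=\{d'\in L^q\mid\|d'-d\|_p<r\}$, and let $\bar U$ be its closure in $L^q$. For $d'\in\bar U$ let $Y(d')$ be the optimal state, and put $T(d')=d'+\mu Y(d')$. The map $Y:\bar U\to L^q$ is continuous with relatively compact range, so $T(\bar U)$ is closed in $L^q$. By Schauder's theorem on invariance of domain \cite{GD}, an injective compact perturbation of the identity maps open sets onto open sets. Hence $T(U)$ is open in $L^q$.

The number $r_1=\inf\{\|T(d')-T(d)\|_p\mid d'\in\bar U\setminus U\}$ is positive. Otherwise compactness and Lemma~\ref{LemRay}(a) would give $d^*\in L^p$ with $\|d^*-d\|_p=r$ and a solution $u^*$ for $d^*$ with $d^*+\mu y_{u^*}=T(d)$, contrary to \eqref{Inj}. The convex set $\mathcal B=\{\xi\in L^q\mid\|\xi-T(d)\|_p<r_1\}$ therefore meets $T(U)$ and $T(\bar U)$ in the same nonempty set. By connectedness, $\mathcal B\subset T(U)$.

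Now let $u$ be compatible with $\phi\in W^{2,q}\cap H^1_0$, and let $\|u-\ou\|_\infty$ and $\|\phi-\op\|_{W^{2,p}}$ be less than a small $\eps_0>0$. Then $D(u,\phi)\in U$ and $D(u,\phi)+\mu y_u\in\mathcal B\subset T(U)$. By \eqref{Inj}, $u$ is the solution for the target $D(u,\phi)$.

\emph{Step 4.} Fix $t>1$ with $(t-1)\|\op\|_{W^{2,p}}<\eps_0$, and put $\delta=(1-1/t)/2$. Choose $\eps$ so small that every $\eta$ from Lemma~\ref{LemFlat} satisfies
$$\|t\eta\op-\op\|_{W^{2,p}}<\eps_0,\qquad\|(1-\eta)\op f''(\oy)\|_\infty\le\delta.$$
Then $H\ge1/t-\eta\op f''(\oy)+\delta$. By Step 3, Lemma~\ref{LemNec} applies to every relatively open $O$ on which $\eta$ vanishes. Dividing its conclusion by $t$, we get
\begin{equation}\label{Nec}
 Q(v)+\int_\Sigma\omega g^2d\sigma\ge\delta\|z_v\|^2
\end{equation}
whenever $g\in L^2(\Sigma)$ has compact support and $v-g\sigma\in X_O^*$.

If $p>N$ and $v\in W$, take $O=O_0$ and $g=g_v1_{\Sigma\setminus O_0}$. Then \eqref{Nec} gives \textbf{(SC$_p$)}. If $p\le N$, take $g=0$ and let $F$ vary. We obtain $Q(v)\ge\delta\|z_v\|^2$ on the closure of $X_{O_0}^*+\operatorname{span}\{\delta_x\mid x\in\Sigma\}$. This closure is the annihilator of $\{\psi\in X\mid\psi=0\text{ on }O_0\cup\Sigma\}$, which contains $V$ by Lemma~\ref{LemDiv}.
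\end{proof}

\section{Generic stability and instability}

\subsection{Dense nonuniqueness for $p\le N$}

In this subsection we assume that the nonlinearity is active.

\textbf{(A3)} There are $u^*\in\Uad$ and $x^*\in\Omega$ with $\dfrac{\partial^2f}{\partial y^2}\big(x^*,y_{u^*}(x^*)\big)\ne0$.

This assumption is necessary. If it fails, then $u\mapsto y_u$ is affine on $\Uad$, so $(P_d)$ has a unique solution. In Lemma~\ref{LemId}(b) we then have $h\to1$ uniformly as the perturbations tend to zero, and \eqref{TwoPt} shows that every target is stable in $L^2$.

\begin{Theorem}\label{ThmBad}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}}. There is an open set $\mO\subset L^2$, containing a function from $C(\oO)$, with the following property. For $2\le p\le N<q<\infty$, every element of $\mO\cap L^p$ is a limit in $L^p$ of targets in $L^q$ that have at least two solutions. In particular, no element of $\mO\cap L^p$ is stable in $L^p$.
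\end{Theorem}
\begin{proof}
We construct a target with a unique solution at which $Q$ is negative on a measure carried by the switching surface.

\emph{Step 1: the control.} Take a fine cubic grid. Inside each grid cube contained in $\Omega$, place a smaller cube with smoothly rounded edges, whose volume fraction approximates the local mean of $(\beta-u^*)/(\beta-\alpha)$. Let $G$ be the union of these open sets, and put $\ou=\alpha$ on $G$ and $\ou=\beta$ elsewhere. These controls converge weakly to $u^*$ as the grid is refined.

We can therefore fix the grid, a constant $c_0>0$ and a ball $B\Subset\Omega$ near $x^*$ such that, in suitable Euclidean coordinates, $B$ is centered at $0$ and
$$\partial G\cap B=\{x_N=0\}\cap B,\qquad|f''(\oy)|\ge c_0\ \text{ on }B,$$
where $\oy=y_{\ou}$. Let $\varsigma\in\{\pm1\}$ be the sign of $f''(\oy)$ on $B$.

Choose $\phi_0\in C^2(\oO)$ that is positive on $G$, negative on $\Omega\setminus\bar G$, and zero with nonzero gradient on $\partial G\cup\Gamma$. For example, multiply a defining function of $G$ by $(-\Delta)^{-1}1$. Let $C_f$ bound $|f''|$ on $\oO\times[-M_0,M_0]$, where $M_0$ bounds all admissible states. We scale $\phi_0$ so that $C_f\|\phi_0\|_\infty\le\frac12$, and orient $x_N$ so that $\varsigma\phi_0>0$ on $B\cap\{x_N>0\}$.

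The set $\{|\phi_0|\le\eps\}$ has measure at most $C\eps$. Hence $\int_\Omega|\phi_0||w-\ou|\,dx\ge\eps(\|w-\ou\|_1-C\eps)$ for all $w\in\Uad$ and $\eps>0$. Optimizing in $\eps$, as in \cite{CWW,QW}, we find $\kappa>0$ with
\begin{equation}\label{Kappa}
 \int_\Omega|\phi_0||w-\ou|\,dx\ge\kappa\|w-\ou\|_1^2\qquad\forall w\in\Uad.
\end{equation}

\emph{Step 2: the direction.} The operator $\mA$ and the map $v\mapsto z_v$ depend only on $\oy$, so they are now fixed. Take $0\ne\chi\in C_c^\infty(B)$ and put
$$E_k=\cos(kx_1)e^{-k|x_N|},\qquad\langle v_k,\psi\rangle=2k\int_{\{x_N=0\}}\cos(kx_1)\chi\psi\,dx'.$$
The function $E_k$ is harmonic off the hyperplane, and $\langle v_k,\psi\rangle=-\int_B E_k\Delta(\chi\psi)\,dx$. Thus, for $\psi\in X$,
\begin{align*}
 |(\chi E_k-z_{v_k},\mA\psi)|&=\Big|\int_BE_k\big(2\nabla\chi\cdot\nabla\psi+\psi\Delta\chi+f'(\oy)\chi\psi\big)dx\Big|\\
 &\le C\|E_k\|_{L^{6/5}(B)}\|\psi\|_{W^{1,6}}\le Ck^{-5/6}\|\mA\psi\|.
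\end{align*}
So $\|\chi E_k-z_{v_k}\|=O(k^{-5/6})$, whereas $k^{1/2}\|\chi E_k\|$ has a positive limit if we choose $\chi(0)\ne0$. Consequently, for the strip $L_k=B\cap\{0<x_N<1/k\}$,
$$\|z_{v_k}\|^{-2}\int_{L_k}z_{v_k}^2\,dx\to\frac{1-e^{-2}}2>\frac14.$$
For large $k$, choose $\theta_k\in C_c^\infty(L_k)$ with $0\le\theta_k\le1$ and $\int_\Omega\theta_kz_{v_k}^2dx\ge\frac14\|z_{v_k}\|^2$. Define
$$\op=\phi_0+\frac{8\varsigma}{c_0}\theta_k,\qquad d=D(\ou,\op)\in C(\oO).$$
Then $\op$ has the same sign as $\phi_0$, and $|\op|\ge|\phi_0|$. Moreover $H\le\frac32-8\theta_k$, so that $Q(v_k)\le-\frac12\|z_{v_k}\|^2<0$.

\emph{Step 3: global optimality.} Let $w\in\Uad$ and $\zeta=y_w-\oy$. H\"older's inequality and \eqref{Green} give $\int_{L_k}\zeta^2dx\le C|L_k|^{1/5}\|w-\ou\|_1^2$. By \eqref{Taylor} and \eqref{Kappa},
$$J_d(w)-J_d(\ou)\ge\kappa\|w-\ou\|_1^2-\frac{4C_f}{c_0}\int_{L_k}\zeta^2dx\ge\big(\kappa-Ck^{-1/5}\big)\|w-\ou\|_1^2,$$
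with $C$ independent of $k$. We fix $k$ so large that $\ou$ is the only solution of $(P_d)$.

\emph{Step 4: nearby targets.} Approximating $v_k$ by Riemann sums, we find a finite sum $v=\sum_ic_i\delta_{a_i}$ with $a_i\in\partial G$ and $Q(v)<0$. Let $d_n\to d$ in $L^2$, and let $u_n$ solve $(P_{d_n})$. By Lemma~\ref{LemRay}(a), the states and adjoint states $\varphi_n$ converge uniformly to $\oy$ and $\op$. Since $\op$ changes sign at $a_i$, there are zeros $a_{i,n}\to a_i$ of $\varphi_n$. The measures $\sum_ic_i\delta_{a_{i,n}}$ converge to $v$ in $X^*$, and the quadratic forms associated with $u_n$ converge to $Q$ in norm. Hence these forms are negative on these measures for large $n$.

Thus $d$ has an open neighborhood $\mO$ in $L^2$ such that, for every $d'\in\mO$ and every solution of $(P_{d'})$, the associated form is negative on a combination of Dirac measures at zeros of the adjoint state. If $d'\in\mO\cap L^q$ and $p\le N$, then \textbf{(SC$_p$)} fails at $d'$. So statement (ii) of Theorem~\ref{ThmChar} fails as well. Since $\mO\cap L^q$ is dense in $\mO\cap L^p$, the proof is complete.
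\end{proof}

\begin{Corollary}\label{CorBad}
Assume {\rm\textbf{(A1)}--\textbf{(A3)}} and $2\le p\le N$. For every $d$ in a residual subset of $\mO\cap L^p$, problem $(P_d)$ has a unique solution $\ou$, and there are $d_k\to d$ in $L^p$ and solutions $u_k$ of $(P_{d_k})$ with
$$\|y_{u_k}-y_{\ou}\|>k\|d_k-d\|_p^{1/k}\qquad\forall k\ge1.$$
\end{Corollary}
\begin{proof}
Let $\operatorname{diam}(d)$ be the $L^2$ diameter of the set of optimal states. By Lemma~\ref{LemRay}, the sets $\{\operatorname{diam}<1/k\}$ are open and dense in $L^p$. Around each $d'\in\mO\cap L^p$ with $\operatorname{diam}(d')>0$, take an open ball of radius $r<1/k$ with $2kr^{1/k}<\operatorname{diam}(d')$. By Theorem~\ref{ThmBad}, the union of these balls is dense in $\mO\cap L^p$. Intersect all these open sets over $k$. If $d$ lies in the ball around $d'$, then some optimal state for $d'$ has distance at least $\operatorname{diam}(d')/2$ from $y_{\ou}$, and we take $d_k=d'$.
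\end{proof}

Since $\|y_{u_k}-y_{\ou}\|\le C\|u_k-\ou\|_1$, the controls satisfy no H\"older estimate in $L^1$ at these targets either.

\subsection{Stability on an open and dense set for $p>N$}

\begin{Theorem}\label{ThmGood}
Assume {\rm\textbf{(A1)}, \textbf{(A2)}} and $N<p<\infty$. The targets that are stable in $L^p$ form an open and dense subset of $L^p$.
\end{Theorem}

Let $S(d)$ be the set of all critical zeros of adjoint states of solutions of $(P_d)$. We will remove these points from $\Omega$. They cannot always be removed from $\Gamma$, since a sign change of the normal derivative persists under perturbations. There we make them negligible for the capacity
$$\capa(F)=\inf\{\|w\|_{H^1(\R^N)}^2\mid w\ge1\text{ a.e.\ near }F\}.$$

We change the target by prescribing an adjoint state, and then estimate how the optimal control reacts. Let $\ou$ have state $\oy$, and let $\mA=-\Delta+f'(\oy)$. If $y$ and $\varphi$ are the state and adjoint state of a solution for the target $D(\ou,\phi)$, then
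\begin{equation}\label{Resp}
 \varphi=\phi+\vartheta,\qquad\mA\vartheta=y-\oy-\big(f'(y)-f'(\oy)\big)\varphi.
\end{equation}

\begin{Lemma}\label{LemOsc}
Let $N<p<\infty$.

{\rm(a)} Each point of $\Gamma$ has a compact neighborhood $K$ in $\oO$ such that the targets with $\capa(S(d)\cap K)=0$ are dense in $L^p$.

{\rm(b)} Let $K\subset\Omega$ be compact. For a dense set of targets in $L^p$, some solution has an adjoint state $\varphi\in C^{1,1}(\oO)$ with only finitely many critical zeros $a_j$ in $K$, and $|\nabla\varphi(x)|\ge c|x-a_j|$ near each $a_j$ for some $c>0$.
\end{Lemma}
\begin{proof}
Applying Lemma~\ref{LemRay}(b) to smooth targets, we see that the targets in $C^1(\oO)$ with a unique solution are dense in $L^p$. Let $d$ be such a target. By Schauder theory, $\op\in C^2(\oO)$. Let $S$ be its set of critical zeros.

We choose $h_1,\dots,h_m\in C^2(\R^N)$ with linearly independent gradients on $K$. In case (b), let $m=N$ and $h_i=x_i$. In case (a), let $m=2$ and $h_{1,2}=l\pm\rho$, with $K$ small. Here $\rho$ is a defining function of $\Gamma$, and $l$ is a nonzero linear function whose gradient is tangent to $\Gamma$ at the given point. On $K$, the $m$-th largest singular value of each matrix $\sum_i\pm\nabla h_i\otimes\nabla h_i$ is at least some $c_0>0$.

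The function $|D^2\op|$ is continuous and vanishes a.e.\ on the compact set $S\cap K$. Hence there is a smooth $a\ge0$, with $\|a\|_p$ as small as we wish, such that $c_0a>|D^2\op|$ on $S\cap K$. In case (b) we take $a$ with compact support in $\Omega$. Let $\Theta\in C^1(\R)$ be periodic with $\Theta''=(-1)^j$ on $(j,j+1)$, $j\in\mathbb Z$. Put
$$\pi_r=ar^2\sum_{i=1}^m(-1)^i\,\Theta(h_i/r),\qquad d_r=D(\ou,\op+\pi_r).$$
In both cases $\pi_r=0$ on $\Gamma$. As $r\to0$, we have $\pi_r\to0$ in $C^1(\oO)$ and
$$D^2\pi_r=a\sum_i\pm\nabla h_i\otimes\nabla h_i+O(r).$$
Thus $\|d_r-d\|_p\le C\|a\|_p+o(1)$, and $d_r\rightharpoonup d$ in $L^p$.

Let $u_r$ solve $(P_{d_r})$, with adjoint state $\varphi_r=\op+\pi_r+\vartheta_r$. By Lemma~\ref{LemRay}(a), the right side of the equation in \eqref{Resp} tends to zero uniformly. It is also bounded in $C^1(\oO)$, so it tends to zero in $C^{0,1/2}(\oO)$. Schauder estimates give $\vartheta_r\to0$ in $C^2(\oO)$. In particular $\varphi_r\to\op$ in $C^1(\oO)$. For small $r$, the critical zeros of $\varphi_r$ in $K$ therefore lie in the set $\{c_0a-|D^2\op|\ge c_1\}$, where $c_1>0$ is independent of $r$.

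The set $\oO$ is a finite union of closed cells $\{j_i\le h_i/r\le j_i+1,\ i=1,\dots,m\}$. On each cell, $\varphi_r$ and $\nabla\varphi_r$ agree with a function in $C^2(\R^N)$ and its gradient. To obtain this function, extend $\op+\vartheta_r$ and replace $\Theta$ by its quadratic branches. For small $r$, its Hessian has rank at least $m$ at each critical zero of $\varphi_r$ in $K$ that belongs to the cell.

If $m=N$, this gives (b). If $m=2$, the critical zeros of $\varphi_r$ in $K$ lie in finitely many $C^1$ manifolds of codimension two, so they have capacity zero \cite{AH}. Lemma~\ref{LemRay}(b) makes $u_r$ the only solution without changing the critical zeros. This gives (a).
\end{proof}

\begin{Lemma}\label{LemRem}
Let $N<p<\infty$ and let $K\subset\Omega$ be compact. The targets with $S(d)\cap K=\emptyset$ are dense in $L^p$.
\end{Lemma}
\begin{proof}
Let $d$, $\ou$, $\op$ and $a_j$ be as in Lemma~\ref{LemOsc}(b). By Lemma~\ref{LemRay}(b) we may also assume that, for some $\delta>0$,
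$$J_d(w)-J_d(\ou)\ge\delta\|y_w-\oy\|^2\qquad\forall w\in\Uad.$$
Along a sequence $r\to0$, the functions $r^{-2}\op(a_j+r\xi)$ converge in $C^1(\bar B_1)$ to limits $P_j\in C^{1,1}(\bar B_1)$ with $|\nabla P_j(\xi)|\ge c|\xi|$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. By Sard's theorem, $P_j$ has smooth $C^1$ approximations $\tilde P_j$ for which $0$ is a regular value. Put $\pi_j=\chi(\tilde P_j-P_j)$. If the approximation is close enough, $P_j+\pi_j$ has no critical zero in $\bar B_1$. We fix these $\pi_j$.

For $M\ge1$ and small $R>2r$, define
$$\phi=m\op+Mr^2\sum_j\pi_j\Big(\frac{x-a_j}r\Big),\qquad m=1+(M-1)\sum_j\chi\Big(\frac{x-a_j}R\Big).$$
The constants below do not depend on $M$, $R$ or $r$. We have $\|\phi-\op\|_{W^{2,p}}\le CMR^{N/p}$, and we choose $R$ after $M$ so that this is as small as we wish. For small $r$ in our sequence,
\begin{equation}\label{Big}
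 r^{-2}|\phi|+r^{-1}|\nabla\phi|\ge c_2M\quad\text{on }B_{R/2}(a_j)
\end{equation}
with $c_2>0$. Indeed, on $B_r(a_j)$ this follows from the choice of $\pi_j$, and on the rest of the ball $|\nabla\phi|=M|\nabla\op|\ge cMr$.

Let $w$ be any solution for $d'=D(\ou,\phi)$, and put $\zeta=y_w-\oy$. Compare \eqref{Taylor} for $\phi$ and for $\op$, and use $(m-1)\op(w-\ou)\ge0$. This gives
$$0\ge J_{d'}(w)-J_{d'}(\ou)\ge\big(\delta-C\|\phi-\op\|_\infty\big)\|\zeta\|^2-CMr^{N+2}.$$
Since $N\ge2$, we get $\|\zeta\|\le CM^{1/2}r^2$. In \eqref{Resp} we have $|\mA\vartheta|\le C|\zeta|$. Hence $\|\vartheta\|_\infty\le C\|\zeta\|$ and $\|\nabla\vartheta\|_\infty\le C\|\zeta\|_4\le C\|\zeta\|^{1/2}$, so that
$$r^{-2}|\vartheta|+r^{-1}|\nabla\vartheta|\le CM^{1/2}\quad\text{on }\oO.$$
If $M$ is large, this and \eqref{Big} exclude critical zeros of $\phi+\vartheta$ in the balls $B_{R/2}(a_j)$. On the remaining compact part of $K$, the function $\phi=m\op$ is independent of $r$ and has no critical zero, while $\vartheta\to0$ in $C^1(\oO)$ as $r\to0$. Thus $S(d')\cap K=\emptyset$ for small $r$.
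\end{proof}

We also need the following case of Hedberg's approximation theorem. The condition that $\nabla\psi$ vanish quasi everywhere on $S$, which is required in general, is void here.

\begin{Theorem}\label{ThmHed}{\rm(See \cite[Theorem~9.1.3]{AH})}
Let $N\le3$, let $S\subset\R^N$ be compact with $\capa(S)=0$, and let $\psi\in H^2(\R^N)$ vanish on $S$. Then there are $\eta_n\in C_c^\infty(\R^N\setminus S)$ with $0\le\eta_n\le1$ and $\eta_n\psi\to\psi$ in $H^2(\R^N)$.
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{ThmGood}]
Openness is clear from the definition. By Lemma~\ref{LemRay}(a) and the embedding $W^{2,p}\subset C^1(\oO)$, the set $\{d\mid S(d)\subset U\}$ is open in $L^p$ for every open $U\subset\R^N$. Hence the sets
$$\{d\mid S(d)\cap K=\emptyset\}\quad\text{and}\quad\{d\mid\capa(S(d)\cap K')<1/k\}$$
are open. They are dense if $K\subset\Omega$ is compact and $K'$ is as in Lemma~\ref{LemOsc}(a). Let $K$ run through an exhaustion of $\Omega$, $K'$ through a finite cover of $\Gamma$, and $k$ through the positive integers. By Baire's theorem, a dense set of targets satisfies $S(d)\subset\Gamma$ and $\capa(S(d))=0$.

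Take such a $d$ and a solution $\ou$, and use the notation of Section~3 with $q=p$. Lemma~\ref{LemNec}, with $\eta=1$, $t=1$ and $O=\emptyset$, gives
\begin{equation}\label{Semi}
 Q(v)+\int_\Sigma\omega g^2d\sigma\ge0
\end{equation}
for all pairs $(v,g)=(g\sigma,g)$ with $g\in L^2(\Sigma)$ of compact support.

We claim that the closure of these pairs in $X^*\times L^2(\Sigma,\omega\sigma)$ contains $(v,g_v)$ for every $v\in W$. Let $(\psi,\nu)\in X\times L^2(\Sigma,\omega\sigma)$ annihilate the pairs. Then $\psi=-\omega\nu$ on $\Sigma$, so $g_v\psi\in L^1(\Sigma)$. Since $S\subset\Gamma$, Theorem~\ref{ThmHed} applies to an extension of $\psi$. Dominated convergence yields
$$\langle v,\psi\rangle=\lim_{n\to\infty}\int_\Sigma g_v\eta_n\psi\,d\sigma=-\int_\Sigma\omega g_v\nu\,d\sigma.$$
So $(\psi,\nu)$ annihilates $(v,g_v)$, which proves the claim. Thus \eqref{Semi} holds for all $v\in W$ with $g=g_v$.

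Finally, let $0<t<1$ and $d_t=D(\ou,t\op)$. By Lemma~\ref{LemRay}(b), $\ou$ is the only solution for $d_t$. Passing from $d$ to $d_t$ leaves $W$ and $z_v$ unchanged, and replaces $H$ by $1-t+tH$ and $\omega$ by $t\omega$. So \eqref{Semi} gives \textbf{(SC$_p$)} at $d_t$ with $\delta=1-t$. By Theorem~\ref{ThmChar}, $d_t$ is stable in $L^p$, and $d_t\to d$ as $t\to1$.
\end{proof}

\subsection{Instability of the second-order condition of Casas}

The H\"older estimate of \cite{QW} holds with exponent one if, for some $\delta,\tau,C>0$,
\begin{equation}\label{Casas}
 Q(v)\ge\delta\|z_v\|^2\quad\forall v\in C^\tau_{\ou},\qquad|\{|\op|\le\eps\}|\le C\eps\quad\forall\eps>0.
\end{equation}
Here $C^\tau_{\ou}$ consists of all $v\in L^2$ with $v\ge0$ where $\ou=\alpha$, $v\le0$ where $\ou=\beta$, and $v=0$ where $|\op|>\tau$. The next example answers the question in \cite[Subsection~4.3]{QW} in the negative.

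\begin{Proposition}\label{PropEx}
For $N\in\{2,3\}$ there are data satisfying {\rm\textbf{(A1)}, \textbf{(A2)}}, a smooth target, and a bang-bang KKT point $\ou$ satisfying \eqref{Casas}, with the following property. For every $p<\infty$ there are $e_{J,n}\to0$ in $L^p$ and KKT points $u_n\to\ou$ in $L^\infty$ of \eqref{Pert}, with $e_y=0$, at which the second derivative of the cost is negative in a critical direction. These $u_n$ are not local minimizers.
\end{Proposition}
\begin{proof}
Let $\Omega=B_1$, $\alpha=0$, $\beta=1$, $\ou=0$, $a=(\frac12,0,\dots,0)$ and
$$\op=(1-|x|^2)\,|x-a|^2\,|x+a|^2.$$
Then $|\{\op\le\eps\}|\le C(\eps+\eps^{N/2})$, which gives the measure condition. Let $\varrho_s$ be a standard mollifier supported in $\bar B_s$. By Harnack's inequality, $\sup_{B_{1/8}}z^2\le c_H\inf_{B_{1/8}}z^2$ for all nonnegative solutions of $-\Delta z+z=0$ in $B_{1/4}$. For $M>0$ and $0<s<1/8$, put
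$$k=M(\varrho_{1/8}-c_H\varrho_s)/\op,\qquad f(x,y)=y+k(x)\gamma^2\big(1-\cos(y/\gamma)\big),$$
where $\gamma>0$ satisfies $\gamma\|k\|_\infty\le1$. Then \textbf{(A2)} holds, $\oy=0$, $\mA=-\Delta+1$, and $\ou$ is a KKT point for $d=D(0,\op)$. Moreover,
$$Q(v)=\|z_v\|^2+M\Big(c_H\int_\Omega\varrho_sz_v^2\,dx-\int_\Omega\varrho_{1/8}z_v^2\,dx\Big).$$
Let $0<\tau<\min_{\bar B_{1/4}}\op$. Each $v\in C^\tau_{\ou}$ is nonnegative and vanishes on $B_{1/4}$. Harnack's inequality applies to $z_v$, so \eqref{Casas} holds with $\delta=1$.

For $v^*=\delta_a-\delta_{-a}$, the function $z_{v^*}$ is odd in $x_1$, positive for $x_1>0$, and continuous near $0$. Choosing first $M$ large and then $s$ small, we obtain $Q(v^*)<0$. Hence $Q(v_R)<0$ for small $R$, where $v_R=(1_{B_{R/2}(a)}-1_{B_{R/2}(-a)})/|B_{R/2}|$. With $\chi$ as in the proof of Lemma~\ref{LemRem}, put
$$\phi=\Big(1-\chi\big(\tfrac{x-a}R\big)-\chi\big(\tfrac{x+a}R\big)\Big)\op,\qquad u=\eps1_{B_{R/2}(a)\cup B_{R/2}(-a)}.$$
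Then $\|\phi-\op\|_{W^{2,p}}\le CR^{N/p}$. So $u$ is a KKT point for $d'=D(u,\phi)$, and $d'\to d$ in $L^p$ as $R,\eps\to0$. Both directions $\pm v_R$ are feasible at $u$, and $J_{d'}'(u)v_R=0$. For fixed small $R$ we have $J_{d'}''(u)v_R^2\to Q(v_R)<0$ as $\eps\to0$. Taking $e_J=d-d'$ completes the proof.
\end{proof}

\subsection*{Conclusion}

Under \textbf{(A1)}--\textbf{(A3)} and for $2\le p<\infty$, the stable targets of $(P_d)$ are dense in $L^p$ if and only if $p>N$. In $L^2$, the natural space for the tracking functional, nonuniqueness is dense in a nonempty open set. The stability proved here concerns global solutions and their states; no Lipschitz estimate is claimed for the controls. We have not treated $p=\infty$, and we do not know whether Theorem~\ref{ThmChar} extends to targets that lie in no $L^q$ with $q>N$.

\end{document}
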